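\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{teo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The effect of diffusion on finite-horizon regional control of a population}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a population that diffuses faster is easier to harvest, or to remove, from a fixed subregion in a fixed time $T$. Suppose that the initial density is uniform, the growth rate $a$ is constant, and the maximal effort $L$ satisfies $L\geq a>0$. We prove that the optimal harvest increases with the diffusion coefficient for every proper subregion if and only if $T\leq \ln (L/a)/(L-a)$. For any longer season there are subregions for which it has arbitrarily many local maxima. For $a\leq 0$ it increases for every $T$. The main tool is an identity that writes the sensitivity of the total population to diffusion as a sum of squares. It shows that, for a linear model with uniform initial density and any bounded, nonconstant, time-independent growth rate, faster diffusion lowers the total population at every positive time. This is a finite-time form of the reduction principle for the principal eigenvalue. We extend it to an age-structured pest whose initial density is independent of position, under a smallness condition on the logistic term that involves neither the habitat, nor the subregion, nor the diffusion coefficient.
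\end{abstract}

\noindent
\textbf{Keywords} Regional control; optimal harvesting; diffusion coefficient; reduction principle; age-structured populations.

\section{Introduction}

Harvesting problems in which the effort is confined to a subregion of the habitat were studied by S.~Ani\c{t}a, Capasso and Mo\c{s}neagu \cite{ACM}, and by the same authors with L.-I.~Ani\c{t}a \cite{AACM}. There the diffusion coefficient is given, and a subregion is judged by what it achieves in a finite time: the total harvest, or the number of pests left at the end. Only diffusion brings individuals from the rest of the habitat within reach of the control. It is therefore natural to ask whether faster diffusion always improves the outcome. After a change of scale, this also asks whether it always pays to cut the subregion into finer pieces.

For the asymptotic growth rate the answer is classical. The reduction principle of Karlin \cite{K}, extended by Altenberg \cite{Al} (see also \cite{CSSW}), says that mixing lowers the growth rate of a linear model. This does not determine what happens at a fixed time, when the total population is a sum over all eigenvalues with weights that themselves depend on the diffusion coefficient. In queueing theory, monotonicity in the speed of a Markov environment is known under stochastic monotonicity assumptions \cite{BR}, which a general subregion does not provide. For steady states of the logistic equation the total population is not monotone in the diffusion coefficient \cite{Lou} and may have several local maxima \cite{LL}. For harvesting over a finite horizon, the effects of fragmentation and of the diffusion coefficient have been examined numerically in \cite{RC} and \cite{AB}. We know of no earlier monotonicity theorem for a finite horizon and a general subregion.

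Let $\Omega\subset\mathbb{R}^N$, $N\geq 1$, be a bounded connected open set with Lipschitz boundary. Put $Q_T=\Omega\times(0,T)$ and $\Sigma_T=\partial\Omega\times(0,T)$. The model of \cite{AACM} is
\begin{equation}\label{state}
\left\{\begin{array}{ll}
\partial_t y-d\Delta y=ay-u(x,t)y, & (x,t)\in Q_T,\\
\partial_\nu y=0, & (x,t)\in\Sigma_T,\\
y(x,0)=y_0(x), & x\in\Omega,
\end{array}\right.
\end{equation}
where $d>0$, $a,y_0\in L^\infty(\Omega)$ and $y_0\geq 0$. The effort satisfies $0\leq u\leq L\chi_\omega$, where $L>0$ and $\omega\subset\Omega$ is measurable. We call $\omega$ \emph{proper} if $0<|\omega|<|\Omega|$. It is convenient to allow any measurable bound $\ell:\Omega\to[0,L]$, and to denote the optimal harvest by
$$V(\ell,d)=\sup\left\{\int_{Q_T}u\,y^u\,dx\,dt;\ 0\leq u(x,t)\leq \ell(x)\right\},\qquad V_\omega(d)=V(L\chi_\omega,d).$$
The regional problem of \cite{AACM} is, for given positive costs $\alpha_1,\alpha_2$ and $N=2$,
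\begin{equation}\label{shape}
\underset{\omega}{Maximize}\ \{V_\omega(d)-\alpha_1\,length(\partial\omega)-\alpha_2\,area(\omega)\}.
\end{equation}

We understand $\Delta$ as the self-adjoint Neumann Laplacian in $L^2(\Omega)$, and we use three standard facts about the parabolic problems below. They obey the comparison principle. For initial data in $H^1(\Omega)$ and sources in $L^2(Q_T)$, their solutions lie in $H^1(0,T;L^2(\Omega))\cap C([0,T];H^1(\Omega))$. By the energy estimate, the solutions depend continuously on $d>0$ in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$.

Let $v$ be the solution to
\begin{equation}\label{value}
\left\{\begin{array}{ll}
\partial_t v-d\Delta v=av+\ell(x)(1-v)^+, & (x,t)\in Q_T,\\
\partial_\nu v=0, & (x,t)\in\Sigma_T,\\
v(x,0)=0, & x\in\Omega.
\end{array}\right.
\end{equation}
For $\ell=L\chi_\omega$ the next result comes from \cite{ACM,AACM}, where the adjoint state is $p(x,t)=-v(x,T-t)$.

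\begin{teo}\label{t1}
The effort equal to $\ell(x)$ where $v(x,T-t)<1$, and to $0$ elsewhere, is optimal, and $V(\ell,d)=\int_\Omega y_0(x)v(x,T)\,dx$.
\end{teo}

Indeed, let $\bar v(t)=v(T-t)$. Differentiating $\int_\Omega y^u\bar v\,dx$ gives
$$\int_\Omega y_0v(T)\,dx-\int_{Q_T}uy^u\,dx\,dt=\int_{Q_T}y^u\left[\ell(1-\bar v)^+-u(1-\bar v)\right]dx\,dt .$$
The right side is nonnegative, and it vanishes for the stated effort.

Our results on harvesting use two hypotheses, which make the control the only source of spatial heterogeneity:
\begin{description}
\item[(H1)] $a$ is a real constant;
\item[(H2)] $y_0$ is a positive constant, normalized to $1$.
\end{description}
For a constant bound $\ell\equiv\lambda>0$, the solution to \eqref{value} is a function $\phi(\lambda,t)$ independent of $x$. If $a>0$, it reaches the value $1$ at the time
\begin{equation}\label{tstar}
t_*(\lambda)=\int_0^1\frac{ds}{a+s(\lambda-a)}=\frac{\ln(\lambda/a)}{\lambda-a},
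\end{equation}
where the last expression means $1/a$ for $\lambda=a$. If $a\leq0$, it stays below $1$ and we set $t_*=+\infty$. In both cases
\begin{equation}\label{phi}
\phi(\lambda,t)=\left\{\begin{array}{ll}
\lambda\int_0^te^{-(\lambda-a)s}ds, & t\leq t_*(\lambda),\\[1mm]
e^{a(t-t_*(\lambda))}, & t\geq t_*(\lambda).
\end{array}\right.
\end{equation}
We write $T_*=t_*(L)$.

In Section 2 we prove a sum-of-squares identity for the derivative of the total population with respect to $d$. It gives the reduction principle at every finite time, for uniform initial data and any bounded growth rate depending only on $x$.

In Section 3 we show, under (H1), (H2) and $L\geq a$, that $V_\omega$ is increasing for every proper $\omega$ exactly when $T\leq T_*$. For $L<a$ our answer is partial. Monotonicity holds if $T\leq 1/a$, and it fails for some $\omega$ if $L\geq a/3$ and $T>T_*$. We do not settle the other cases with $L<a$.

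In Section 4 we turn to the age-structured pest of \cite{AACM}. If its initial density does not depend on position and the logistic term is weak enough, then faster diffusion leaves fewer pests at time $T$, for every proper subregion.

\section{The total population at a fixed time as a function of the diffusion coefficient}

Let $q\in L^\infty(\Omega)$, and let $S(t)$ be the self-adjoint, positivity preserving semigroup generated by $d\Delta+q$. Then $z(t)=S(t)1$ solves
\begin{equation}\label{z}
\left\{\begin{array}{ll}
\partial_t z-d\Delta z=q(x)z, & x\in\Omega,\ t>0,\\
\partial_\nu z=0, & x\in\partial\Omega,\ t>0,\\
z(x,0)=1, & x\in\Omega.
\end{array}\right.
\end{equation}
Constants belong to the domain of the generator. Hence $z$ belongs to $C^1([0,\infty);L^2(\Omega))\cap C([0,\infty);H^1(\Omega))$, and
$$\partial_tz(t)=S(t)q,\qquad e^{t\inf q}\leq z(t)\leq e^{t\sup q}.$$
In particular $f=\ln z$ satisfies $f(t)\in H^1(\Omega)\cap L^\infty(\Omega)$. Define
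$$Z(t,d)=\int_\Omega z(t)\,dx,\qquad D(t)=\int_0^t\!\int_\Omega\nabla z(s)\cdot\nabla z(t-s)\,dx\,ds,$$
and
\begin{align*}
I_1(\tau)&=\int_0^\tau\!\int_\Omega z(s)\,z(2\tau-s)\,|\nabla f(s)|^2\,dx\,ds,\\
I_2(\tau)&=\int_0^\tau\!\int_\Omega z(\tau)^2\,|\nabla f(\tau)-\nabla f(s)|^2\,dx\,ds .
\end{align*}
The integrand of $D$ pairs gradients at different times and has no evident sign. We find the sign of $D$ by computing $\int_\Omega z^2\ln z\,dx$ at the middle of the time interval in two ways. One is an entropy computation along the product of a forward and a backward solution, as in the theory of Schr\"odinger bridges \cite{Le}. The other is Picone's classical identity.

\begin{teo}\label{t2}
For every $q\in L^\infty(\Omega)$ and all $t,d>0$,
\begin{equation}\label{sos}
-\partial_dZ(t,d)=D(t)=2I_1(t/2)+2I_2(t/2).
\end{equation}
If $q$ is not constant, then $\partial_dZ(t,d)<0$.
\end{teo}

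\begin{proof}
Let $\tilde z$ solve \eqref{z} with the coefficient $\tilde d$. Then
$$\frac{d}{ds}\int_\Omega \tilde z(s)z(t-s)\,dx=-(\tilde d-d)\int_\Omega\nabla\tilde z(s)\cdot\nabla z(t-s)\,dx .$$
Integrate over $(0,t)$, divide by $\tilde d-d$, and let $\tilde d\to d$. This gives $\partial_dZ=-D$.

Put $\tau=t/2$, $U=z(\tau)$ and $w(s)=z(t-s)$. By self-adjointness, the quantity
$$E=\int_\Omega\big(qzw-d\nabla z\cdot\nabla w\big)(s)\,dx=\int_\Omega \big(S(s)q\big)\big(S(t-s)1\big)\,dx$$
does not depend on $s\in[0,t]$. Taking $s=\tau$ gives $E=\int_\Omega(qU^2-d|\nabla U|^2)\,dx$. The integrand of $D(t)$ is symmetric about $s=\tau$, so integration over $(0,\tau)$ gives
\begin{equation}\label{e0}
\int_0^\tau\!\int_\Omega qzw\,dx\,ds=\tau E+\frac d2D(t).
\end{equation}

Test the equation for $z$ with $w(1+f)$, and the backward equation for $w$ with $zf$. Since $\nabla(zf)=(1+f)\nabla z$, the terms containing $\nabla w$ cancel, and
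\begin{equation}\label{e1}
\frac{d}{ds}\int_\Omega wzf\,dx=\int_\Omega qzw\,dx-d\int_\Omega zw|\nabla f|^2dx .
\end{equation}
Next test the equation for $z$ with $U^2/z$. This gives
\begin{equation}\label{e2}
\begin{aligned}
\frac{d}{ds}\int_\Omega U^2f\,dx&=\int_\Omega \left(qU^2-2dU\nabla U\cdot\nabla f+dU^2|\nabla f|^2\right)dx\\
&=E+d\int_\Omega|\nabla U-U\nabla f|^2dx .
\end{aligned}
\end{equation}
The two functions of $s$ differentiated in \eqref{e1} and \eqref{e2} vanish at $s=0$ and coincide at $s=\tau$. Using \eqref{e0} and $\nabla U=U\nabla f(\tau)$, we obtain
$$\tau E+\frac d2D(t)-dI_1(\tau)=\tau E+dI_2(\tau),$$
which is \eqref{sos}.

Finally, suppose that $\nabla z(s)=0$ for some $s>0$. Then $1$ is an eigenvector of $S(s)$. By the spectral theorem it is an eigenvector of $d\Delta+q$, so $q$ is constant. For nonconstant $q$ we therefore have $\nabla f(s)\neq0$ for every $s>0$, and $I_1(\tau)>0$.
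\end{proof}

Since $t^{-1}\ln Z(t,d)$ tends to the largest eigenvalue of $d\Delta+q$, the reduction principle for this operator is recovered as $t\to+\infty$.

The argument also applies to patch models with reversible movement. Replace $\int_\Omega z\,dx$ by a finite sum $\sum_i\pi_iz_i$ with $\pi_i>0$, and let $(\Delta z)_i=\pi_i^{-1}\sum_jc_{ij}(z_j-z_i)$ with $c_{ij}=c_{ji}\geq0$. The last integrals in \eqref{e1} and \eqref{e2} become
$$\sum_{i,j}c_{ij}w_i\Big(z_j\ln\frac{z_j}{z_i}-z_j+z_i\Big)\quad\mbox{and}\quad\frac12\sum_{i,j}c_{ij}z_iz_j\Big(\frac{U_i}{z_i}-\frac{U_j}{z_j}\Big)^2 .$$
Both are nonnegative, so $Z$ is again nonincreasing in $d$.

For the harvest of a growing population the sign of $D$ is not enough, because an individual caught early leaves fewer descendants to be caught later. We also need to compare $D$ at different times.

\begin{teo}\label{t3}
Let $q\geq0$ be nonconstant. Then, for all $T>0$ and $k\geq0$,
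$$\int_0^Te^{-kt}D(t)\,dt<D(T)\int_0^Te^{-kt}\,dt .$$
\end{teo}

\begin{proof}
Since $\partial_tz=S(t)q\geq0$, the function $z$ is nondecreasing in time. Thus $I_1$ is strictly increasing, and $\int_0^\tau I_1(\sigma)\,d\sigma<\tau I_1(\tau)$.

Fix $\tau>0$ and put $F(s)=\nabla f(s)-\nabla f(\tau)$. Using $z(\sigma)\leq z(\tau)$ for $\sigma\leq\tau$, we get
\begin{align*}
\int_0^\tau I_2(\sigma)\,d\sigma&\leq\int_\Omega z(\tau)^2\int_0^\tau\!\int_0^\sigma|F(\sigma)-F(s)|^2\,ds\,d\sigma\,dx\\
&=\int_\Omega z(\tau)^2\left(\tau\int_0^\tau|F|^2ds-\Big|\int_0^\tau F\,ds\Big|^2\right)dx\leq\tau I_2(\tau).
\end{align*}
By \eqref{sos}, the mean $\overline D(t)=t^{-1}\int_0^tD(s)\,ds$ therefore satisfies $\overline D(t)<D(t)$ for all $t>0$. Hence $\overline D$ is increasing. An integration by parts gives
$$\int_0^Te^{-kt}\big(D(t)-\overline D(T)\big)dt=k\int_0^Te^{-kt}\,t\,\big(\overline D(t)-\overline D(T)\big)dt\leq0,$$
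and the conclusion follows from $\overline D(T)<D(T)$.
\end{proof}

\section{A critical length of the harvesting season}

We first treat the cases in which diffusion helps for every subregion.

\begin{teo}\label{t4}
Assume (H1), (H2) and one of the following:
\begin{itemize}
\item[(i)] $a\leq0$;
\item[(ii)] $0<a\leq L$ and $T\leq T_*$;
\item[(iii)] $L<a$ and $T\leq1/a$.
\end{itemize}
Then $\partial_dV(\ell,d)>0$ for every $d>0$ and every nonconstant $\ell:\Omega\to[0,L]$. In particular, $V_\omega$ is strictly increasing for every proper $\omega$.
\end{teo}

\begin{proof}
Case (iii) follows from case (ii) with $L$ replaced by $a$, since $\ell\leq a$ and $t_*(a)=1/a$.

In cases (i) and (ii), comparison gives $v(x,t)\leq\phi(L,t)<1$ for $t<T$. By Theorem \ref{t1}, the effort $u=\ell$ is optimal for every $d$. Put $k=L-a\geq0$ and $q=L-\ell\geq0$. The optimal state is $y=e^{-kt}z$, and integration of \eqref{state} over $Q_T$ yields
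$$V(\ell,d)=|\Omega|-e^{-kT}Z(T,d)+a\int_0^Te^{-kt}Z(t,d)\,dt .$$
By Theorem \ref{t2},
$$\partial_dV(\ell,d)=e^{-kT}D(T)-a\int_0^Te^{-kt}D(t)\,dt ,$$
which is positive if $a\leq0$. If $a>0$, we use Theorem \ref{t3} and the equality $e^{-kT}=1-k\int_0^Te^{-kt}dt$ to get
$$\partial_dV(\ell,d)>D(T)\left(1-L\int_0^Te^{-kt}dt\right)=D(T)\big(1-\phi(L,T)\big)\geq0 .$$
This proves the theorem.
\end{proof}

If $\omega$ is not proper, then $V_\omega$ is constant. So under the assumptions of Theorem \ref{t4} the optimal value of \eqref{shape} is nondecreasing in $d$, whatever the costs.

When $T>T_*$, it can be optimal to delay the harvest, with an opening date that depends on position. Diffusion reduces the benefit of adapting this date to the position. The next theorem shows that this loss can prevail as soon as $T$ exceeds $T_*$.

\begin{teo}\label{t5}
Assume (H1), (H2), $a>0$, $L\geq a/3$ and $T>T_*$. For every $n\geq1$ there is a proper subregion $\omega$, obtained by removing finitely many disjoint closed balls from $\Omega$, with the following property. There are $n$ disjoint intervals $[d_j^-,4d_j]$, with $0<d_j^-<d_j$, such that
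\begin{equation}\label{peaks}
V_\omega(d_j)>\max\{V_\omega(d_j^-),V_\omega(4d_j)\},\qquad j=1,\dots,n.
\end{equation}
In particular, $V_\omega$ is not monotone and has at least $n$ local maxima.
\end{teo}

\begin{proof}
\emph{Step 1: the problem without diffusion.} By \eqref{tstar}, $t_*$ is decreasing, so $aT_*\leq at_*(a/3)=\frac32\ln3<2$. Choose $\varepsilon>0$ so small that $\varepsilon/L$ is less than the volume of a ball of diameter $1$, and that $t_*<T$ and $at_*<2$ on $J=[L-\varepsilon,L]$.

The Cauchy--Schwarz inequality applied to the integral in \eqref{tstar} gives $(t_*')^2\leq t_*t_*''/2$, and $t_*''>0$. Hence
\begin{equation}\label{concave}
\partial_\lambda^2\phi(\lambda,T)=a\,\phi(\lambda,T)\left(a(t_*')^2-t_*''\right)<0,\qquad\lambda\in J .
\end{equation}
On the curve $t=t_*(\lambda)$, both smooth expressions in \eqref{phi} equal $1$ and have time derivative $a$. Their gradients therefore agree there, and $\phi\in C^{1,1}(J\times[0,T])$.

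Define the Lipschitz function
$$\psi(\lambda,t)=\exp\left(a(T-t)-\lambda\,(t_*(\lambda)-t)^+\right),$$
and put
$$K(\lambda)=\int_0^T\partial_\lambda\psi\,\partial_\lambda\phi\,dt .$$

\emph{Step 2: $K(L)>0$.} Let $\xi=\ln(\lambda/a)=(\lambda-a)t_*$. From $\lambda t_*=\xi/(1-e^{-\xi})$ we find
$$(\lambda t_*)'=\gamma t_*,\qquad \gamma=\gamma(\xi)=\frac1\xi-\frac1{e^\xi-1}=\frac{\int_0^1re^{-\xi r}dr}{\int_0^1e^{-\xi r}dr}.$$
So $\partial_\lambda\psi=(t-\gamma t_*)\psi$ for $t<t_*$, while $\partial_\lambda\psi=0$ for $t>t_*$. For $t<t_*$ we also have
$$\partial_t\psi=(\lambda-a)\psi,\qquad\partial_t\partial_\lambda\phi=(a-\lambda)\partial_\lambda\phi+1-\phi .$$
Thus $m=\psi\,\partial_\lambda\phi$ vanishes at $t=0$ and satisfies
$$\partial_tm=\psi(1-\phi)=ae^{a(T-t_*)}\int_0^{t_*-t}e^{-(\lambda-a)s}ds .$$
We integrate by parts in $K=\int_0^{t_*}(t-\gamma t_*)m\,dt$ and substitute $t=t_*(1-r)$. The result is
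$$K(\lambda)=at_*^4e^{a(T-t_*)}\int_0^1\Big(1-\gamma-\frac r2\Big)W_\xi(r)\,dr,\qquad W_\xi(r)=r\int_0^re^{-\xi s}ds .$$
Let $\rho(\xi)$ be the mean of the probability density on $[0,1]$ proportional to $W_\xi$. Then $K>0$ if and only if $\gamma+\rho/2<1$.

Both $\gamma$ and $\rho$ decrease with $\xi$. Indeed, $\gamma'$ is minus a variance. The derivative $\rho'$ is the covariance of $r$ with
$$\partial_\xi\ln W_\xi(r)=-\frac{\int_0^rse^{-\xi s}ds}{\int_0^re^{-\xi s}ds},$$
and this is a decreasing function of $r$. Since $L\geq a/3$, it suffices to check $\xi=-\ln3$. With $c=1/\ln3=0.910239\ldots$, the values there are
$$\gamma=\frac32-c<0.59,\qquad\rho=\frac{3c-6c^2+4c^3-1/3}{3c-2c^2-1/2}=\frac{0.4428\ldots}{0.5736\ldots}<0.78 .$$
Hence $K(L)>0$. As $K$ is continuous, we may decrease $\varepsilon$ so that $K>0$ on $J$.

\emph{Step 3: slow diffusion.} Let $\mathcal A$ be the set of nonconstant functions $\ell$ with $L-\ell\in C_c^\infty(\Omega)$ and $L-\varepsilon<\ell\leq L$. Put $V^0(\ell)=\int_\Omega\phi(\ell(x),T)\,dx$. We claim that, for each $\ell\in\mathcal A$,
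\begin{equation}\label{slow}
V(\ell,d)=V^0(\ell)-d\int_\Omega K(\ell)|\nabla\ell|^2dx+o(d)\qquad\mbox{as }d\to0 .
\end{equation}

Let $v^0(x,t)=\phi(\ell(x),t)$. This function is independent of $x$ near $\partial\Omega$, and $\Delta v^0\in L^\infty(Q_T)$ by Step 1. If $v^d$ solves \eqref{value}, then $w=(v^d-v^0)/d$ satisfies
\begin{equation}\label{w}
\partial_tw-d\Delta w=(a-\ell\theta^d)w+\Delta v^0,\qquad\partial_\nu w=0,\qquad w(0)=0,
\end{equation}
where $\theta^d=\int_0^1\chi_{\{v^0+s(v^d-v^0)<1\}}\,ds\in[0,1]$. The comparison principle and the energy estimate give
$$\|w\|_{L^\infty(Q_T)}\leq C,\qquad d\,\|\nabla w\|^2_{L^2(Q_T)}\leq C,$$
with $C$ independent of $d$. In particular $v^d\to v^0$ uniformly. Since $v^0=1$ only on the graph $t=t_*(\ell(x))$, it follows that $\theta^d\to\theta=\chi_{\{t<t_*(\ell(x))\}}$ a.e.

The Lipschitz function $\Psi(x,t)=\psi(\ell(x),t)$ satisfies $\partial_t\Psi=-(a-\ell\theta)\Psi$ and $\Psi(T)=1$. Testing \eqref{w} with it, we get
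$$\int_\Omega w(T)\,dx=\int_{Q_T}\left[-d\nabla w\cdot\nabla\Psi+\ell(\theta-\theta^d)w\Psi-\nabla v^0\cdot\nabla\Psi\right]dx\,dt .$$
The first term is $O(\sqrt d)$. The second tends to $0$ by dominated convergence. The third equals $-\int_\Omega K(\ell)|\nabla\ell|^2dx$. Together with Theorem \ref{t1}, this proves \eqref{slow}.

\emph{Step 4: several maxima.} For fixed $d>0$, the map $\ell\mapsto V(\ell,d)$ is sequentially weak-$*$ continuous on $\{0\leq\ell\leq L\}$. To see this, let $\ell_i\to\ell$ weakly-$*$. The solutions $v_i$ to \eqref{value} are bounded in $H^1(0,T;L^2(\Omega))\cap L^\infty(0,T;H^1(\Omega))$, and hence relatively compact in $C([0,T];L^2(\Omega))$. Along a convergent subsequence, the product $\ell_i(1-v_i)^+$ passes to the weak limit. Uniqueness for \eqref{value} identifies the limit, and Theorem \ref{t1} gives the continuity.

Say that $\ell$ \emph{has $n$ peaks} if $V(\ell,\cdot)$ satisfies the inequalities \eqref{peaks} on $n$ disjoint intervals. These are finitely many strict inequalities, so they persist, with the same intervals, under weak-$*$ approximation.

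We show by induction that for each $n\geq0$ some $\ell\in\mathcal A$ has $n$ peaks. For $n=0$ any $\ell\in\mathcal A$ will do. Suppose that $\ell\in\mathcal A$ has $n$ peaks, with intervals contained in $(\delta,+\infty)$, $\delta>0$. Choose a nonzero $\zeta\in C_c^\infty(\{\ell<L\})$ so small that $\ell_i=\ell+\zeta\sin(ix_1)\in\mathcal A$ for all $i\in\mathbb N$. Then $\ell_i\to\ell$ weakly-$*$. By periodic averaging and the strict concavity \eqref{concave},
$$V^0(\ell_i)\to V^-:=\frac1{2\pi}\int_\Omega\int_0^{2\pi}\phi(\ell+\zeta\sin s,T)\,ds\,dx<V^0(\ell).$$
By \eqref{slow} and Step 2, we can fix $d<\delta/4$ with $V(\ell,d)>\max\{V^-,V(\ell,4d)\}$. For $i$ large, $\ell_i$ keeps the $n$ peaks of $\ell$, and
$$V(\ell_i,d)>\max\{V^0(\ell_i),V(\ell_i,4d)\}.$$
Fix such an $i$. Applying \eqref{slow} to $\ell_i$, we find $d^-\in(0,d)$ with $V(\ell_i,d^-)<V(\ell_i,d)$. So $\ell_i$ has $n+1$ peaks.

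\emph{Step 5: the subregion.} Take $\ell\in\mathcal A$ with $n$ peaks. Take a cubic grid so fine that all closed cubes meeting the support of $L-\ell$ lie in $\Omega$. From each such cube $P$ remove the concentric closed ball of volume $\int_P(1-\ell/L)\,dx$, whenever this number is positive. By the choice of $\varepsilon$, the ball lies in the interior of $P$. Let $\omega$ be what remains of $\Omega$.

The functions $L\chi_\omega$ and $\ell$ have the same integral over each of these cubes, and they agree elsewhere. Hence $L\chi_\omega\to\ell$ weakly-$*$ as the mesh tends to $0$, and \eqref{peaks} holds for a fine enough grid. Since $V_\omega$ is continuous, it has a local maximum inside each of the $n$ intervals.
\end{proof}

Theorems \ref{t4} and \ref{t5} give a complete answer whenever the maximal effort is at least the growth rate.

\begin{cor}
Assume (H1), (H2) and $L\geq a$. The optimal harvest $V_\omega(d)$ is increasing in $d$ for every proper $\omega\subset\Omega$ if and only if $T\leq T_*$. The threshold does not depend on $\Omega$.
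\end{cor}

\subsection{Examples}

\noindent{\bf Example 1.} Let $\Omega=(0,1)^2$ and let $\omega$ be proper. Divide $\Omega$ into $n^2$ equal squares, and put in each a copy of $\omega$ reduced by the factor $n$, so that neighbouring copies are mirror images. The resulting set $\omega_n$ has the same area as $\omega$, and its boundary inside $\Omega$ is $n$ times as long. Under (H1) and (H2), reflecting and rescaling the solution to \eqref{value} gives
$$V_{\omega_n}(d)=V_\omega(n^2d).$$
In the cases of Theorem \ref{t4}, each refinement from $n$ to $n+1$ strictly increases the harvest. In the case of Theorem \ref{t5}, there are $\omega$ and $d$ for which $\omega_2$ yields less than $\omega$, even before its longer boundary is paid for. The values $a=3$, $L=1$, $T=1$ of the numerical tests in \cite{AACM}, taken with a uniform initial density, belong to the second case, since $T_*=\frac12\ln3<1$.

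\vspace{1.5mm}

\noindent{\bf Example 2.} Hypothesis (H1) cannot be omitted from Theorem \ref{t4}. Let $a(x)\leq0$ be nonconstant, $y_0=1$ and $\omega=\Omega$. Then $v<1$, so $u\equiv L$ is optimal and $V_\Omega(d)=L\int_0^TZ(t,d)\,dt$, with $q=a-L$. This is strictly decreasing by Theorem \ref{t2}. By continuity in $\ell$, we still have $V_\omega(1)>V_\omega(2)$ when $|\Omega\setminus\omega|$ is small.

\vspace{1.5mm}

\noindent{\bf Example 3.} Nor can (H2) be omitted. For $a=0$ and $y_0=\chi_\omega$, the harvest is at most $(1-e^{-LT})|\omega|$, and it tends to this bound as $d\to0$. So it is not strictly increasing in $d$.

\section{Reducing an age-structured pest population in a given time}

In this section $a\in(0,A)$ denotes age. The pest model of \cite[Section 3]{AACM}, with the maximal effort applied in $\omega$, is
\begin{equation}\label{age}
\left\{\begin{array}{ll}
\partial_ty+\partial_ay+\mu(a)y-d\Delta y=-\mathcal M\Big(\int_0^Ay\,da\Big)y-L\chi_\omega y, & x\in\Omega,\\
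\partial_\nu y=0, & x\in\partial\Omega,\\
y(x,0,t)=\int_0^A\beta(a)y(x,a,t)\,da, & x\in\Omega,\\
y(x,a,0)=y_0, & x\in\Omega,
\end{array}\right.
\end{equation}
for $a\in(0,A)$ and $t\in(0,T)$. The problem posed there is to minimize over $\omega$ the sum of the cost of $\omega$ and the final population
$$Y_\omega(d)=\int_0^A\!\int_\Omega y(x,a,T)\,dx\,da .$$
We assume:
\begin{description}
\item[(H1')] $\beta\in C([0,A])$ and $\mu\in C([0,A))$ are nonnegative, and $\int_0^A\mu\,da=+\infty$;
\item[(H2')] $y_0\in L^\infty(0,A)$ is nonnegative and does not depend on $x$;
\item[(H3')] $\mathcal M\in C^2([0,+\infty))$ is nondecreasing, and $\mathcal M(0)=0$.
\end{description}

As in \cite{AACM} (see also \cite{An}), the solution factorizes as $y=h(a,t)g(x,t)$. Here
$$\partial_th+\partial_ah+\mu h=0,\qquad h(0,t)=\int_0^A\beta h\,da,\qquad h(\cdot,0)=y_0,$$
and, with $H(t)=\int_0^Ah(a,t)\,da$ and $\ell=L\chi_\omega$,
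\begin{equation}\label{g}
\partial_tg-d\Delta g=-\ell g-\mathcal M(H(t)g)\,g,\qquad\partial_\nu g=0,\qquad g(0)=1 .
\end{equation}
We have $0<g\leq1$ and $Y_\omega(d)=H(T)\int_\Omega g(T)\,dx$. Gronwall's inequality gives
$$H(t)\leq\overline H:=e^{T\|\beta\|_\infty}\int_0^Ay_0\,da,\qquad 0\leq t\leq T .$$
We measure the strength of the logistic term by
$$\kappa=T\left(2\overline H\max_{[0,\overline H]}\mathcal M'+\overline H^{\,2}\max_{[0,\overline H]}|\mathcal M''|\right).$$

For $\mathcal M\equiv0$, Theorem \ref{t2} applies directly to \eqref{g}. For the nonlinear problem we want a condition that serves for all subregions and all $d$ at once. This requires a gradient estimate that does not involve derivatives of $\ell$. From now on $z$ solves \eqref{z} with $q=-\ell$, so that
$$e^{-Lt}\leq z\leq1,\qquad-L\leq\partial_tz\leq0 .$$
We write $\|\cdot\|$ and $\|\cdot\|_T$ for the norms of $L^2(\Omega)$ and $L^2(Q_T)$.

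\begin{lem}\label{grad}
Let $G\in L^\infty(Q_T)\cap L^2(0,T;H^1(\Omega))$, and let $w$ solve
$$\partial_tw-d\Delta w=-\ell w+zG,\qquad\partial_\nu w=0,$$
with $w(0)\in H^1(\Omega)\cap L^\infty(\Omega)$. Then $R=w/z$ satisfies
$$\|z(t)\nabla R(t)\|\leq\|\nabla w(0)\|+\int_0^t\|z(s)\nabla G(s)\|\,ds .$$
\end{lem}

\begin{proof}
The function $R$ is bounded and lies in $H^1(0,T;L^2(\Omega))\cap C([0,T];H^1(\Omega))$. For bounded $\varphi\in H^1(\Omega)$, test the equation for $w$ with $z\varphi$ and the equation for $z$ with $w\varphi$, and subtract. For a.e.\ $t$ this gives
\begin{equation}\label{R}
\int_\Omega z^2\nabla R\cdot\nabla\varphi\,dx=\int_\Omega B\varphi\,dx,\qquad B=\frac{z^2}d\,(G-\partial_tR).
\end{equation}
By density, \eqref{R} holds for all $\varphi\in H^1(\Omega)$. Put $\mathcal E(t)=\|z(t)\nabla R(t)\|^2$. For a.e.\ $s$ and $t$, \eqref{R} yields
\begin{align*}
\mathcal E(t)-\mathcal E(s)={}&\int_\Omega\big(B(t)+B(s)\big)\big(R(t)-R(s)\big)dx\\
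&+\int_\Omega\big(z(t)^2-z(s)^2\big)\nabla R(t)\cdot\nabla R(s)\,dx .
\end{align*}
Since $\partial_tz$ is bounded, the difference quotients of $\mathcal E$ converge in $L^1_{loc}(0,T)$ to an integrable limit. So $\mathcal E$ is absolutely continuous, and
$$\frac12\mathcal E'=\int_\Omega B\,\partial_tR\,dx+\int_\Omega z\,\partial_tz\,|\nabla R|^2dx\leq\int_\Omega BG\,dx .$$
Here we used $\partial_tz\leq0$ and $B(G-\partial_tR)\geq0$. By \eqref{R} with $\varphi=G$, the last integral is at most $\sqrt{\mathcal E}\,\|z\nabla G\|$. Integration gives the result.
\end{proof}

\begin{teo}\label{t6}
Assume (H1')--(H3'), $H(T)>0$ and
\begin{equation}\label{small}
\kappa<\frac{e^{-LT}}{60}.
\end{equation}
Then $Y_\omega'(d)<0$ for every proper $\omega\subset\Omega$ and every $d>0$.
\end{teo}

\begin{proof}
Let $X=\|\nabla z\|_T$. This is positive because $\ell$ is not constant.

\emph{A lower bound for $D(T)$.} Apply Lemma \ref{grad} to $w(t)=z(t+s)$, with $G=0$. In this case $0<R\leq1$ and $z(t)\nabla R(t)=\nabla z(t+s)-R(t)\nabla z(t)$. Therefore
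$$\|\nabla z(t+s)\|\leq\|\nabla z(t)\|+\|\nabla z(s)\| .$$
Taking $t=s$ gives $X^2\leq8\int_0^{T/2}\|\nabla z(s)\|^2ds$. Since $z(T-s)/z(s)\geq e^{-LT}$, Theorem \ref{t2} implies
\begin{equation}\label{coer}
D(T)\geq2I_1(T/2)\geq2e^{-LT}\int_0^{T/2}\|\nabla z(s)\|^2ds\geq\frac{e^{-LT}}4X^2 .
\end{equation}

\emph{The derivative of $Y_\omega$.} Set
$$b_1=\mathcal M(Hg),\qquad b_2(x,t)=\big[\mathcal M(Hg)+Hg\,\mathcal M'(Hg)\big](x,T-t).$$
For $j=1,2$, let $w_j$ solve
$$\partial_tw_j-d\Delta w_j=-(\ell+b_j)w_j,\qquad\partial_\nu w_j=0,\qquad w_j(0)=1 .$$
Thus $w_1=g$, and $w_2$ is the adjoint state in reversed time. We have
\begin{equation}\label{Yprime}
Y_\omega'(d)=-H(T)\int_0^T\!\int_\Omega\nabla w_1(s)\cdot\nabla w_2(T-s)\,dx\,ds .
\end{equation}
To check this, let $\tilde g$ solve \eqref{g} with the coefficient $\tilde d$. The difference $\tilde g-g$ solves a linear equation with source $(\tilde d-d)\Delta\tilde g$. Its absorption coefficient is uniformly bounded and tends to $\ell+b_2(T-t)$ in $L^2(Q_T)$ as $\tilde d\to d$. Test this equation with its adjoint state having final value $1$, and divide by $\tilde d-d$. By the energy estimate, $\tilde g$ and this adjoint state tend to $g$ and $w_2(T-t)$ in $L^2(0,T;H^1(\Omega))$. This gives \eqref{Yprime}.

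\emph{Comparison with the linear problem.} By the definition of $\kappa$,
$$0\leq b_j\leq\frac\kappa T,\qquad\|\nabla b_j\|_T\leq\frac\kappa T\|\nabla g\|_T,\qquad j=1,2 .$$
The comparison principle shows that $R_j=w_j/z$ satisfies $1-\kappa\leq R_j\leq1$. Lemma \ref{grad} with $G=-b_jR_j$ gives
$$\|z\nabla R_j\|_T\leq T\|z\nabla G\|_T\leq\kappa\|z\nabla R_j\|_T+\kappa\|\nabla g\|_T,$$
and so $\|z\nabla R_j\|_T\leq2\kappa\|\nabla g\|_T$. Since $\nabla w_j-\nabla z=z\nabla R_j+(R_j-1)\nabla z$, we get
$$\|\nabla w_j-\nabla z\|_T\leq2\kappa\|\nabla g\|_T+\kappa X .$$
As $\kappa<1/5$, the case $j=1$ shows that $\|\nabla g\|_T\leq2X$. Hence $\|\nabla w_j-\nabla z\|_T\leq5\kappa X$ for $j=1,2$. The integral in \eqref{Yprime} then differs from $D(T)$ by at most
$$\|\nabla w_1\|_T\|\nabla w_2-\nabla z\|_T+\|\nabla w_1-\nabla z\|_T\,X\leq15\kappa X^2 .$$
By \eqref{coer} and \eqref{small}, that integral is positive.
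\end{proof}

If $H(T)=0$, or if $\omega$ is not proper, then $Y_\omega$ does not depend on $d$. Condition \eqref{small} involves none of $\Omega$, $\omega$ and $d$. Consequently, under (H1')--(H3') and \eqref{small}, the optimal value
$$\inf_\omega\ \{Y_\omega(d)+\alpha_1\,length(\partial\omega)+\alpha_2\,area(\omega)\}$$
is nonincreasing in $d$. For given $T$, $L$, $\beta$ and $\mathcal M$, the condition holds whenever $\int_0^Ay_0\,da$ is small enough.

The constant in \eqref{small} is not meant to be sharp, but some restriction is needed. Take $\mathcal M(P)=P$. Suppose that the root $r^*$ of
$$\int_0^A\beta(a)e^{-r^*a-\int_0^a\mu(s)ds}\,da=1$$
exceeds $L$, and let $y_0(a)=e^{-r^*a-\int_0^a\mu(s)ds}$. Then $P=Hg$ solves
$$\partial_tP-d\Delta P=(r^*-L\chi_\omega-P)P$$
and converges to the positive steady state. Let $\Omega$ be smooth and $\omega$ proper. By a theorem of Lou \cite{Lou}, the integral of this steady state exceeds $\int_\Omega(r^*-L\chi_\omega)\,dx$ for every $d>0$, and tends to that number both as $d\to0$ and as $d\to+\infty$. Comparing three fixed values of $d$, we conclude that $Y_\omega$ is not monotone when $T$ is large.

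\end{document}
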